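\documentclass[10pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NPPP}{\mathsf{NP}^{\mathsf{PP}}}
\newcommand{\PPP}{\mathsf{P}^{\mathsf{PP}}}
\newcommand{\shP}{\#\mathsf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}

\title{The Complexity of Resolution-Complete Safety Falsification of Stable Controllable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A resolution-complete falsifier, run at level $j$, either returns an unsafe state that inputs of amplitude $1$ can reach, or guarantees that inputs of amplitude $1-2^{-j}$ never reach one. We determine the complexity of this task for stable, controllable, discrete-time linear systems with rational data, no state constraints, a polytope of initial states and a polyhedral unsafe set. With $j$ written in unary, the task is $\NPPP$-complete under polynomial-time Turing reductions. Hardness holds for third-order systems with one input and one initial state. The order three is sharp unless the polynomial hierarchy collapses, because the second-order problem lies in $\NP$. For systems of any order that start at the origin, we also give a randomized algorithm, with arbitrarily small error probability, whose running time is polynomial in $2^j$ and in the bit length of the system.
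\end{abstract}

\section{Introduction}
\subsection{Background}
Whether a linear system with bounded inputs can ever enter an unsafe set is a basic question of verification. In its exact form it runs into open problems of number theory. Fijalkow et al.~\cite{FOPSW} showed that reachability with a polytope of inputs is at least as hard as the Positivity problem for linear recurrences, and they obtained decidability under restrictions on the spectrum. Practical methods therefore approximate the reachable set~\cite{Girard,EGR} or its support function~\cite{BB}. A related line of work proves decidability of robust versions of safety~\cite{DCosta,Karimov}.

\subsection{Resolution completeness and its cost}
Bhatia and Frazzoli~\cite{BF} relax the problem in a particular way. They leave the initial set, the unsafe set and the infinite time horizon unchanged, and put all the tolerance in the input amplitude. A counterexample may use the full input set, while a guarantee of safety need only cover a slightly smaller one. Each level of resolution halves the gap between the two. An algorithm that always gives one of these answers is called \emph{resolution-complete}.

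At level $j$, their algorithms search a grid with on the order of $2^{nj}$ cells, where $n$ is the order of the system. They give a separate algorithm for systems that start at the origin, whose reachable set is convex. We ask how much of this cost belongs to the notion of resolution completeness itself, and whether starting at the origin makes the problem easier for every algorithm.

\subsection{Contributions of the paper and relation to other approaches}
We answer both questions for stable, controllable systems with one discrete location and no state constraints. Hardness is meant under polynomial-time Turing reductions throughout.

Our main result is that resolution-complete falsification is $\NPPP$-complete, already for $n=3$. Thus one third-order system can pose exponentially many counting problems at once, and be unsafe exactly when one of the counts is large. For $n\le 2$ the problem lies in $\NP$. Starting at the origin lowers the complexity to $\PPP$, and at coarse resolution the counting can be replaced by sampling. For systems of arbitrary order the results are as follows.

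\begin{center}
\begin{tabular}{l|l|l}
 & $2^j$ polynomially bounded & $j$ polynomially bounded\\ \hline
start at the origin & randomized polynomial time & $\PPP$-complete\\
start in a polytope & $\NP$-hard, and in $\mathsf{MA}$ & $\NPPP$-complete
\end{tabular}
\end{center}

The closest complexity results that we know concern systems without inputs. Blondel and Portier~\cite{BP} proved that finding a zero of a linear recurrence is $\NP$-hard when the order is unbounded. At fixed order and over a horizon given in binary, that problem is in $\mathsf{coRP}$~\cite{BOW}. Chonev, Ouaknine and Worrell~\cite{COW} placed the problem of hitting a polyhedron in $\mathsf{PSPACE}$ for $n\le3$, and asked for lower bounds. The lower bounds of Liu et al.~\cite{Liu} concern the number of samples used by estimators of reachable sets, whereas ours apply to algorithms that know the model.

We borrow several ideas. The encoding of subset sums by square roots modulo a composite number is due to Manders and Adleman~\cite{MA}. The use of controllability to absorb numerical errors in the unused input amplitude comes from~\cite{BF}. Our sampling scheme is a form of sensitivity sampling~\cite{LS}. It rests on a discrete version of the Nikolskii inequalities for shift-invariant spaces~\cite{BE}, and similar bounds have been used to sample signals in~\cite{Avron,EMM}. The main new ingredient is the geometric construction of Section~\ref{sec:main}.

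Section~\ref{sec:prelim} fixes definitions and Section~\ref{sec:idea} explains the construction informally. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:alg} gives the algorithms and assembles the theorems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the infinity norm, and $a_+=\max(a,0)$.

\begin{definition}[System]
A system is a tuple $H=(A,B,\cS,\cT)$. The rational matrices $A$ and $B$, of sizes $n\times n$ and $n\times m$, define the dynamics $x(t+1)=Ax(t)+Bu(t)$. The initial set $\cS$ is a nonempty polytope and the unsafe set $\cT$ is a closed convex polyhedron, both given by rational inequalities. The total bit length of these data is denoted by $L$.
\end{definition}

\begin{assumption}\label{as}
The spectral radius of $A$ is less than $1$, the matrix $B$ has rank $m$, and $\Gamma=[B\ AB\ \cdots\ A^{n-1}B]$ has rank $n$.
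\end{assumption}

This is the setting of~\cite{BF} with one location and invariant $\reals^n$. Assumption~\ref{as} is in force throughout.

\begin{definition}[Reachable sets]
Let $Z_t=\sum_{0\le k<t}A^kB[-1,1]^m$. The states reachable at time $t$ with $\|u\|\le l$ form the set $\cR_t(l)=A^t\cS+lZ_t$. We put $\cR(l)=\bigcup_{t\ge0}\cR_t(l)$.
\end{definition}

\begin{definition}[Falsifier]
Let $l_j=1-2^{-j}$. A falsifier takes $H$ and an integer $j\ge1$, written in unary. It returns either a counterexample, meaning a time $t$ in binary and a rational state in $\cR_t(1)\cap\cT$, or the verdict ``safe'', which is permitted only if $\cR(l_j)\cap\cT=\emptyset$.
\end{definition}

We say that falsification \emph{lies in} a complexity class if a machine of that type accepts whenever $\cR(l_j)$ meets $\cT$ and rejects whenever $\cR(1)$ misses $\cT$. It is \emph{hard} for the class if every problem in the class can be solved in polynomial time with the verdicts of any falsifier as an oracle.

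Oracles for $\mathsf{PP}$ and for $\shP$ are interchangeable. Either one evaluates a sum of exponentially many integers, each computable in polynomial time. The following problem is $\NPPP$-complete~\cite{LGM}.

\begin{definition}[E-MAJSAT]
Let $\Phi(e,g)$ be a Boolean formula in $e\in\{0,1\}^s$ and $g\in\{0,1\}^r$, with $r\ge1$. Identify $e$ with an integer in $[0,2^s)$. Put $R=2^r$, and let $\nu(e)$ be the number of $g$ satisfying $\Phi(e,g)$. The problem asks whether $\nu(e)>R/2$ for some $e$.
\end{definition}

\begin{remark}
In~\cite{BF} the guarantee of safety covers only the interior of $\cR(l_j)$. Our lower bounds hold under that convention too. Our reductions rely only on violations at times $t\ge n$, and for such $t$ the set $\cR_t(l_j)$ lies in the interior of $\cR_t(l_{j+1})$. It therefore suffices to raise $j$ by one.
\end{remark}

\section{Basic Idea}\label{sec:idea}
Project a third-order system onto a plane. The inputs then contribute a convex polygon, with one pair of parallel edges for each elapsed time step. We arrange that the slopes of these edges are essentially the values of a third-order sequence $F(k)$, and that the small values of $F$ list the evaluations of $\Phi$.

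The lower boundary of the polygon traverses the edges in order of increasing slope, so it sorts and adds these evaluations. Measured from its lowest point, it passes close to the points
\[
\bigl(R(2e+1),\ R(2e+1)^2+R-\nu(e)\bigr),\qquad 0\le e<2^s .
\]
They lie on a parabola, except for a displacement of $\nu(e)$.

The free motion from the initial state must now visit one test point for each $e$ along such a parabola, and avoid the polygon at all other times. All three eigenvalues are already needed to produce $F$, so there is no spare mode for this. We use the complex pair a second time. If its angle is $2\pi/N$, the free motion lies on $N$ rays. An extremely small change of the angle leaves the polygon almost unchanged but bends the rays slightly. A very large initial state magnifies the bend of one ray into the required parabola, and moves the other rays far away.

\section{Lower Bounds for Resolution-Complete Safety Falsification}\label{sec:hard}
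Constants implied by $O(\cdot)$ in this section are absolute.

\subsection{Encoding a formula in a third-order sequence}
\begin{lemma}\label{lem:form}
From $\Phi$ one can compute in polynomial time a number $d>s+r$ and an affine form $w(\alpha)=w_0+\sum_{i=1}^dw_i\alpha_i$ with integer coefficients, whose values on $\{0,1\}^d$ are as follows. For each $0\le e<2^s$, the values $4e+1$ and $4e+3$ occur $\nu(e)$ times each, and $4e+2$ occurs $2R-2\nu(e)$ times. All remaining values have absolute value at least $2^{d+3}$.
\end{lemma}
\begin{proof}
Add an input bit $g_0$, and build a circuit of NAND gates with outputs $b_+=\Phi\wedge g_0$ and $b_-=\Phi\wedge\neg g_0$. Let $\alpha$ consist of the input bits, a value bit for each gate, and a slack bit for each gate. If gate $i$ has inputs $a,a'$, value $b$ and slack $b'$, put $\rho_i=a+a'+2b-2-b'$. Then $\rho_i=0$ holds for exactly one pair $(b,b')$, and in that pair $b$ is the correct value of the gate. Since $|\rho_i|\le3$, the sum $\sum_i4^i\rho_i$ vanishes only when all $\rho_i$ do. Set
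\[
w=4e+2+b_+-b_-+2^{d+4}\sum_i4^i\rho_i .
\]
The vectors with all $\rho_i=0$ correspond bijectively to the triples $(e,g,g_0)$ and give the listed values. For every other vector, $|w|\ge2^{d+4}-2^{s+2}\ge 2^{d+3}$.
\end{proof}

Now let $w$ be any integer affine form on $\{0,1\}^d$. Let $J$ be the largest of $2^d$, $\sum_{i\ge0}|w_i|$ and a sufficiently large absolute constant. The next lemma adapts the construction of~\cite{MA}.

\begin{lemma}\label{lem:MA}
One can compute in polynomial time an odd integer $K\ge J^{10}$ and an integer $c\in(K^2/16,\,K^2/16+K]$ with the following property. The equation
\[
X^2+KY=c,\qquad X,Y\in\mathbb Z,\quad Y\ge0,
\]
has exactly $2^d$ solutions $(X_\alpha,Y_\alpha)$, indexed by $\alpha\in\{0,1\}^d$. They satisfy $|X_\alpha|\le K/4$, $Y_\alpha\ge1$ and
\[
|\bar w+4JX_\alpha/K-w(\alpha)|\le4J^{-8},\qquad\text{where }\bar w=w_0+\tfrac12\textstyle\sum_{i\ge1}w_i .
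\]
\end{lemma}
\begin{proof}
Let $q_i$ be the least power of the $i$th odd prime with $q_i\ge J^{10}$, and let $K=q_1\cdots q_d$. Choose an integer $n_i$ coprime to $q_i$ with $|n_i-q_iw_i/(8J)|\le1$, and put
\[
X_\alpha=\sum_{i=1}^d(2\alpha_i-1)\,n_iK/q_i .
\]
Then $X_\alpha/K$ is within $dJ^{-10}$ of $\sum_i(2\alpha_i-1)w_i/(8J)$. This gives both estimates on $X_\alpha$.

Modulo $q_i$, the number $X_\alpha$ is $2\alpha_i-1$ times the unit $n_iK/q_i$. Hence $X_\alpha^2$ modulo $K$ does not depend on $\alpha$. Let $c$ be its representative in the stated interval. The square of a unit has exactly two square roots modulo an odd prime power. By the Chinese remainder theorem, the $X_\alpha$ are distinct and represent all square roots of $c$ modulo $K$. A solution with $Y\ge0$ has $|X|\le\sqrt c<K/2$, so $X$ is one of the $X_\alpha$. Conversely, $X_\alpha^2<c$ gives a solution with $Y_\alpha\ge1$.
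\end{proof}

Define
\begin{gather*}
N=K^9,\qquad \theta=2\pi/N,\qquad \gamma=K\theta^2/(2N),\qquad \lambda=e^{-\gamma+\ii\theta},\\
C_1=2K^4/\theta^2,\qquad C_2=4J/(K\theta),\qquad C_0=C_1-K^4c+\bar w,\qquad C=-C_1-\ii C_2,
\end{gather*}
and consider the sequence
\[
F(k)=C_0+\re(C\lambda^k),\qquad k\ge0 .
\]
The numbers $|C_0|$, $|C|$ and $|F(k)|$ are $O(K^{22})$.

\begin{proposition}\label{prop:F}
The indices $k_\alpha=NY_\alpha+X_\alpha$ are distinct and lie in $(N/2,NK)$. Moreover:
\begin{enumerate}
\item[(i)] $|F(k_\alpha)-w(\alpha)|\le J^{-7}$ for every $\alpha$;
\item[(ii)] $|F(k)|\ge K^4/2$ for every other $k\ge0$;
\item[(iii)] $F(k)<0$ for at most $2K^2$ indices, all smaller than $NK$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:MA}. Since $N$ is odd, each $k\ge0$ can be written uniquely as $NY+X$ with $Y\ge0$ and $|X|<N/2$. Then
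\[
F(k)=-K^4c+\bar w+C_1(1-e^{-\gamma k})+e^{-\gamma k}D(X),
\]
where $D(X)=C_1(1-\cos\theta X)+C_2\sin\theta X$. The inequality $1-\cos a\ge2a^2/\pi^2$ on $[-\pi,\pi]$ gives $D(X)\ge K^4X^2/3$. We also have $C_1\gamma N=K^5$ and $\gamma NK=O(K^{-16})$.

If $k\ge NK$, then $C_1(1-e^{-\gamma k})\ge K^6/2$. If $k<NK$ and $|X|\ge K$, then $e^{-\gamma k}D(X)\ge K^6/6$. In both cases $F(k)\ge K^4$, because $c\le K^2/16+K$.

There remain fewer than $2K^2$ indices, those with $k<NK$ and $|X|<K$. For these, Taylor expansion gives
\begin{align*}
C_1(1-e^{-\gamma k})&=K^5Y+K^5X/N+O(K^{-10}),\\
e^{-\gamma k}D(X)&=K^4X^2+4JX/K+O(K^{-10}).
\end{align*}
Therefore
\[
F(k)=K^4(X^2+KY-c)+(\bar w+4JX/K)+O(K^{-3}).
\]
The first bracket is an integer, and it vanishes exactly at the indices $k_\alpha$. The second has absolute value at most $5J$. All three claims now follow from Lemma~\ref{lem:MA}.
\end{proof}

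\subsection{Rounding, and counting with a falsifier}
We shall damp $F$ by the factor $\mu^k$, where
\[
\kappa=K^{-10},\qquad \mu=e^{\gamma-\kappa/N}.
\]
Since $\gamma N=O(K^{-17})$, we have
\begin{equation}\label{eq:mu}
\mu<1,\qquad (1-\mu)^{-1}=O(K^{19}),\qquad \mu^k=1+O(K^{-9})\ \text{ for }k<NK .
\end{equation}
We describe our systems with real coefficients and round them afterwards.

\begin{lemma}\label{lem:round}
Consider two systems of order at most three, with inputs bounded by $1$ and linear outputs $\Pi x$. Suppose that in both, $A$ has Euclidean operator norm at most $1-1/\Delta$, and the entries of $B$, $x(0)$ and $\Pi$ are at most $\Delta$ in absolute value. If corresponding entries and inputs differ by at most $\delta$, then the outputs differ by $O(\Delta^4\delta)$ at all times.
\end{lemma}
\begin{proof}
We have $\|A^k-A'^k\|_2\le k(1-1/\Delta)^{k-1}\|A-A'\|_2$. The sum of these bounds over $k$ is $O(\Delta^2\delta)$, and $\sum_k\|A^k\|_2\le\Delta$. Insert both estimates in $\Pi x(t)=\Pi A^tx(0)+\sum_{k<t}\Pi A^kBu(t-1-k)$.
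\end{proof}

Each system below has a complex mode with imaginary part at least $K^{-O(1)}$ and at most one real mode. Its single input drives every mode, and one can take $\Delta=K^{O(1)}$. Rounding the coefficients to $O(\log K)$ bits thus preserves Assumption~\ref{as}. By Lemma~\ref{lem:round}, we can choose the precision and a level $j=O(\log K)$ so that rounding, together with multiplying the input by $l_j$ if desired, moves all outputs by at most $K^{-5}$ at all times.

\begin{proposition}\label{prop:first}
For $m=1$, falsification is
\begin{enumerate}
\item[(a)] $\NP$-hard with $n=2$, $j=1$ and one initial state;
\item[(b)] $\shP$-hard with $n=3$, $\cS=\{0\}$ and $\cT$ a half-space.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $s=0$ in Lemma~\ref{lem:form}, and construct $F$ from the form $w-1$. This form has $\nu(0)$ zeros, one for each satisfying assignment of $\Phi$.

(a) On $\mathbb C=\reals^2$ take $\zeta(t+1)=\lambda\zeta(t)+K^{-60}u(t)$ with $\zeta(0)=1$. Since $(1-|\lambda|)^{-1}=O(K^{26})$, every input gives $C_0+\re(C\zeta(t))=F(t)+O(K^{-12})$. Let $\cT$ be the strip $|C_0+\re(C\zeta)|\le1/2$. By Proposition~\ref{prop:F}, every trajectory meets $\cT$ if $\nu(0)>0$, and none does otherwise. This remains true after rounding.

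(b) On $\reals\times\mathbb C$ take $A(\xi,\zeta)=(\mu\xi,\mu\lambda\zeta)$ and $B=(1,1)$. The supremum of the output $(C_0-\sigma)\xi+\re(C\zeta)$ over $\cR(l)$ is $lV(\sigma)$, where $V(\sigma)=\sum_k\mu^k|F(k)-\sigma|$. By Proposition~\ref{prop:F} and~\eqref{eq:mu},
\[
V(1)-2V(0)+V(-1)=2\sum_k\mu^k(1-|F(k)|)_+=2\nu(0)+O(J^{-6}).
\]
It suffices to find these three values, for the rounded system, to within $1/10$. Each is $O(K^{41})$. Let $\cT$ be the half-space on which the output is at least $\tau$. A counterexample shows that $\tau\le V(\sigma)$, and the verdict ``safe'' shows that $\tau\ge l_jV(\sigma)$. Bisection on $\tau$, with $2^j\ge K^{42}$, gives the required accuracy.
\end{proof}

\subsection{Searching over exponentially many counts}\label{sec:main}
Fix an instance of E-MAJSAT. Let $w$ be the form of Lemma~\ref{lem:form}, and construct $F$ from $w$. The form has no zero, so $|F(k)|\ge1/2$ for all $k$. Note also that $R$ and $2^s$ are at most $J\le K$.

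We first describe the contribution of the inputs. Put
\[
z^*=\sum_{k:\,F(k)<0}\mu^k\,(1,F(k)),\qquad
P_t=\Bigl\{\sum_{k<t}v_k\,\mu^k\,(1,F(k))-z^*\ :\ 0\le v_k\le1\Bigr\}\subset\reals^2 .
\]
For integers $h$ outside $[0,2^s)$, set $\nu(h)=0$.

\begin{lemma}\label{lem:polygon}
The polygons $P_t$ have the following properties.
\begin{enumerate}
\item[(a)] Every $z\in P_t$ satisfies $z_1\ge-2K^2$ and $|z_2|=O(K^{41})$.
\item[(b)] For every $z\in P_t$ and every integer $h$ with $|h|\le2K^2$,
\[
(4h+2)z_1-z_2\le R(2h+1)^2-R+\nu(h)+J^{-6}.
\]
\item[(c)] If $t\ge NK$ and $0\le e<2^s$, then $P_t$ contains a point $z$ with
\[
z_1=R(2e+1)+O(K^{-8}),\qquad z_2=R(2e+1)^2+R-\nu(e)+O(J^{-6}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from Proposition~\ref{prop:F}(iii), the bound $|F(k)|=O(K^{22})$ and~\eqref{eq:mu}.

(b) Put $\sigma=4h+2$. Maximizing over each $v_k$ separately gives
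\[
\sigma z_1-z_2\le\sum_{F(k)>0}(\sigma-F(k))_++\sum_{F(k)<0}(F(k)-\sigma)_+ .
\]
Since $|\sigma|<K^4/2$, only the indices $k_\alpha$ contribute. The right side is therefore at most $\Theta+J^{-6}$, where
\[
\Theta=\sum_{w(\alpha)>0}(\sigma-w(\alpha))_++\sum_{w(\alpha)<0}(w(\alpha)-\sigma)_+ .
\]
We must show that $\Theta\le4Rh(h+1)+\nu(h)$. If $|\sigma|\ge2^{d+3}$, then
\[
\Theta\le2^d|\sigma|\le\sigma^2/4-1=4h(h+1).
\]
If $|\sigma|<2^{d+3}$, only the listed values of Lemma~\ref{lem:form} contribute. The $2R$ values belonging to $e$ have mean $4e+2$. Their contribution is $8R(h-e)$ if $e<h$, it is $\nu(h)$ if $e=h$, and it is zero if $e>h$. Summing over $e$ gives the bound.

(c) Set $v_k=1$ when $F(k)<0$, and also at $R(2e+1)$ indices $k_\alpha$ having the smallest positive values $w(\alpha)$. Set $v_k=0$ elsewhere. The chosen positive values are all those belonging to $e'<e$, together with $\nu(e)$ copies of $4e+1$ and $R-\nu(e)$ copies of $4e+2$. Their sum is
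\[
4Re^2+R(4e+2)-\nu(e)=R(2e+1)^2+R-\nu(e).
\]
There are at most $J$ of them, so Proposition~\ref{prop:F}(i) and~\eqref{eq:mu} give the error terms.
\end{proof}

Next we construct the test points. Let
\[
\psi=K^{-70},\qquad \Lambda=\mu\lambda e^{\ii\psi/N}=\exp\frac{-\kappa+\ii(2\pi+\psi)}{N},\qquad t_0=2NK .
\]
To a time $t\ge0$ we attach the number $h=(t_0-t)/N\le2K$ and the quantities
\[
E=\frac{e^{\kappa h}\cos((2\pi+\psi)h)-1}{\kappa},\qquad
G=\frac{e^{\kappa h}\sin((2\pi+\psi)h)}{\psi},\qquad
Q=\frac{2(G-E)}{\kappa}.
\]
The test point at time $t$ is
\[
\omega(t)=\Bigl(R+2RE,\ \ \frac{3R-1}{2}+4RE+4RQ\Bigr).
\]

\begin{lemma}\label{lem:orbit}
The test points have the following properties.
\begin{enumerate}
\item[(a)] If $h<-2K^2$, then $\omega_1(t)\le-3K^2$.
\item[(b)] If $|h|\le2K^2$ and $h$ is not an integer, then $|\omega_2(t)|\ge K^{70}$.
\item[(c)] If $|h|\le2K^2$ and $h$ is an integer, then
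\[
\omega_1(t)=R(2h+1)+O(K^{-5}),\qquad \omega_2(t)=R(2h+1)^2+\frac{R-1}{2}+O(K^{-3}).
\]
\item[(d)] There are $\omega^\infty\in\reals^2$ and $\beta_1,\beta_2\in\mathbb C$, of magnitude $K^{O(1)}$ and with $0<|\beta_1|\le\psi|\beta_2|$, such that for all $t$
\[
\omega(t)=\omega^\infty-\bigl(\re(\beta_1\Lambda^t),\ \re(\beta_2\Lambda^t)\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $E\le(e^{-2\kappa K^2}-1)/\kappa\le-\tfrac32K^2$, and $R\ge2$.

(b) Since $Nh$ is an integer and $N$ is odd, $2h$ is at distance at least $1/N$ from $\mathbb Z$. Hence $|\sin2\pi h|\ge2/N$, and so $|\sin((2\pi+\psi)h)|\ge1/N$. This gives $|G|\ge K^{61}/2$, while $|E|\le3K^{10}$. Thus $|Q|\ge K^{71}/2$, and the claim follows.

(c) For integer $h$ the angle is $\psi h$ modulo $2\pi$. Replacing $\cos\psi h$ by $1$ and $(\sin\psi h)/\psi$ by $h$ changes $E$ and $Q$ by $O(K^{-100})$. After the replacement they are, respectively,
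\[
\int_0^he^{\kappa a}\,da=h+O(K^{-6})\qquad\text{and}\qquad\int_0^h2ae^{\kappa a}\,da=h^2+O(K^{-4}).
\]
Substitute these in $\omega(t)$ and use $R\le K$.

(d) We have $\Lambda^{t-t_0}=e^{\kappa h}e^{-\ii(2\pi+\psi)h}$. So $\omega_1$ is an affine function of $\re\Lambda^{t-t_0}$, with coefficient $2R/\kappa$. Likewise $\omega_2$ is an affine function of $\re\Lambda^{t-t_0}$ and $\im\Lambda^{t-t_0}$, and the coefficient of the latter is $-8R/(\kappa\psi)$. Absorb the factor $\Lambda^{-t_0}$, whose modulus is at most $2$, into $\beta_1$ and $\beta_2$.
\end{proof}

\begin{proposition}\label{prop:main}
Falsification is $\NPPP$-hard with $n=3$, $m=1$, one initial state, and an unsafe set defined by four inequalities.
\end{proposition}
\begin{proof}
\emph{The system.} On $\reals\times\mathbb C$ take $A(\xi,\zeta)=(\mu\xi,\Lambda\zeta)$ and $B=(\tfrac12,\tfrac12)$. Let $\bar x=-(I-A)^{-1}B$ be the rest point for the constant input $-1$. The initial state and the output map are
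\[
x(0)=\bar x+(0,\beta_2/C),\qquad
\Pi(\xi,\zeta)=\Bigl(\xi+\re\frac{\beta_1C\zeta}{\beta_2},\ \ C_0\xi+\re(C\zeta)\Bigr).
\]
Put $\tau=\Pi\bar x+\omega^\infty+z^*$ and $y=\Pi x-\tau$. The unsafe set is
\[
\cT=\{x:\ |y_1|\le K^{-4},\ \ -R\le y_2\le0\}.
\]

Write $v_k=(1+u(t-1-k))/2$, which ranges over $[0,1]$. Then
\[
x(t)=\bar x+(0,\Lambda^t\beta_2/C)+\sum_{k<t}v_k\,(\mu^k,\Lambda^k).
\]
By Lemma~\ref{lem:orbit}(d), $\Pi$ sends the second term to $\omega^\infty-\omega(t)$. Further, $\Pi(\mu^k,\Lambda^k)$ differs from $\mu^k(1,F(k))$ by at most $|C|\psi(k+1)\mu^k$ in each coordinate. These differences sum to at most $|C|\psi(1-\mu)^{-2}=O(K^{-10})$. Hence, uniformly in $t$ and the input,
\begin{equation}\label{eq:y}
y(t)=z-\omega(t)+O(K^{-10}),
\end{equation}
where $z$ is the point of $P_t$ with coefficients $v_k$. Every point of $P_t$ arises from an admissible input.

\emph{Positive instances.} Suppose $\nu(e)\ge R/2+1$. At time $t=t_0-Ne\ge NK$ we have $h=e$. Choose $z$ as in Lemma~\ref{lem:polygon}(c). By Lemma~\ref{lem:orbit}(c) and~\eqref{eq:y},
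\[
y_1=O(K^{-5}),\qquad y_2=\frac{R+1}{2}-\nu(e)+O(J^{-6})\in\bigl[-R+\tfrac14,\,-\tfrac14\bigr].
\]

\emph{Negative instances.} Suppose $\nu(e)\le R/2$ for all $e$. We claim that no trajectory ever satisfies
\begin{equation}\label{eq:big}
|y_1|\le2K^{-4},\qquad -R-\tfrac14\le y_2\le\tfrac14 .
\end{equation}
If $h<-2K^2$, Lemmas~\ref{lem:polygon}(a) and~\ref{lem:orbit}(a) give $y_1\ge K^2-1$. If $|h|\le2K^2$ and $h$ is not an integer, Lemmas~\ref{lem:polygon}(a) and~\ref{lem:orbit}(b) give $|y_2|\ge K^{70}/2$. In the remaining case $h$ is an integer with $|h|\le2K^2$, and Lemmas~\ref{lem:polygon}(b) and~\ref{lem:orbit}(c) give
\[
(4h+2)y_1-y_2\le\nu(h)-\frac{R+1}{2}+O(J^{-6})\le-\frac12+O(J^{-6}).
\]
Under~\eqref{eq:big} the left side is at least $-\tfrac14-O(K^{-2})$. This proves the claim.

\emph{The reduction.} Both conclusions leave room for errors of size $O(K^{-5})$ in $y$. Round the system and $\tau$, and choose $j$, as described after Lemma~\ref{lem:round}. Then $\cR(l_j)$ meets $\cT$ in a positive instance, and $\cR(1)$ misses $\cT$ in a negative one. One call to a falsifier decides the instance.

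All the data except $z^*$ are given by elementary formulas and can be approximated in polynomial time. The vector $z^*$ is a sum over the indices $k<NK$ with $F(k)<0$. Each term can be approximated in polynomial time, and the sign of $F(k)$ can be decided because $|F(k)|\ge1/2$. A $\shP$ oracle therefore yields $z^*$ to the required precision. By Proposition~\ref{prop:first}(b), a falsifier for third-order systems supplies that oracle.
\end{proof}

\section{Algorithms for Resolution-Complete Safety Falsification}\label{sec:alg}
\subsection{Reduction to one time and one polytope}
Put $\varepsilon=2^{-j-1}$, $\eta=\varepsilon/8$ and $\varrho=1/\|\Gamma^+\|$, where $\Gamma^+$ is the pseudoinverse. As in~\cite{BF}, for $t\ge n$ the set $Z_t$ contains every $x$ with $\|x\|\le\varrho$. Here $\log(1/\varrho)$ is bounded by a polynomial in $L$. Comparing support functions shows that a compact convex set $\tilde Z$ within Hausdorff distance $\eta\varrho$ of $Z_t$ satisfies
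\begin{equation}\label{eq:sand}
(1-\eta)Z_t\subseteq\tilde Z\subseteq(1+\eta)Z_t .
\end{equation}

The solution $W$ of $W-A^TWA=I$ is rational of polynomial size, and $\|A^k\|_2^2\le\|W\|_2\,e^{-k/\|W\|_2}$. So we can compute an integer $\chi$ of polynomial length with $\|A^k\|\le\chi e^{-k/\chi}$ for all $k$. Since the powers of $A$ are bounded by $\chi$, repeated squaring with rounding approximates $A^k$ in time polynomial in $L$, $\log k$ and the number of bits required.

\begin{lemma}\label{lem:horizon}
One can compute in polynomial time an integer $t^*\ge n$ such that $\cR(l_j)\subseteq\bigcup_{t\le t^*}\cR_t(1-\varepsilon)$.
\end{lemma}
\begin{proof}
Choose $t^*\ge n$ so that
\[
2\chi e^{-t^*/\chi}\max_{x\in\cS}\|x\|+\|B\|\sum_{k\ge t^*}\chi e^{-k/\chi}\le\varepsilon\varrho .
\]
It suffices to take $\chi$ times a polynomial in $L$ and $j$. Let $t>t^*$, $x_0\in\cS$ and $\|u_k\|\le l_j$. The state $A^tx_0+\sum_{k<t}A^kBu_k$ differs from $A^{t^*}x_0+\sum_{k<t^*}A^kBu_k$ by a vector of norm at most $\varepsilon\varrho$. That vector lies in $\varepsilon Z_{t^*}$, and $l_j+\varepsilon=1-\varepsilon$.
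\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $t\ge n$. Suppose that $\tilde Z$ satisfies~\eqref{eq:sand} and that $\|(\tilde A-A^t)x\|\le\eta\varrho$ for all $x\in\cS$. Then $\tilde\cR_t=\tilde A\cS+(1-4\eta)\tilde Z$ satisfies $\cR_t(1-\varepsilon)\subseteq\tilde\cR_t\subseteq\cR_t(1)$.
\end{lemma}
\begin{proof}
The vectors $\pm(\tilde A-A^t)x$ lie in $\eta Z_t$. The inclusions follow from $1-\varepsilon+\eta\le(1-4\eta)(1-\eta)$ and $\eta+(1-4\eta)(1+\eta)\le1$.
\end{proof}

The times $t<n$ are checked exactly by linear programming. It then remains to decide whether $\tilde\cR_t$ meets $\cT$ for some $n\le t\le t^*$. A common point is a counterexample, and if there is none the verdict ``safe'' is correct. When $\cS=\{0\}$ the sets $\cR_t(l)$ increase with $t$, so only $t=t^*$ needs testing. Our algorithms differ in the choice of $\tilde Z$.

\subsection{Fine resolution}
\begin{proposition}\label{prop:upper}
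Falsification lies in $\NPPP$. For $\cS=\{0\}$ it lies in $\PPP$.
\end{proposition}
\begin{proof}
Given $t$, fix a polynomial-time procedure that returns matrices $B_k$, with a common denominator, such that $\|B_k-A^kB\|\le\eta\varrho/t$. Then $\tilde Z=\sum_{k<t}B_k[-1,1]^m$ satisfies~\eqref{eq:sand}. For a rational vector $p$, the point
\[
v(p)=\sum_{k<t}B_k\sgn(B_k^Tp)
\]
maximizes $p^Tz$ over $\tilde Z$, and a $\shP$ oracle computes it exactly.

Each vertex of $\tilde Z$ equals $v(p)$ for all $p$ solving a feasible system $\pm b^Tp\ge1$, with one inequality for each nonzero column $b$ of the $B_k$. Such a system has a solution of polynomial size, however many inequalities it contains, since a minimal face is determined by at most $n$ of them.

The machine guesses $t$ and vectors $p_0,\dots,p_n$, and computes the $v(p_i)$. It then tests by linear programming whether
\[
\tilde A\cS+(1-4\eta)\operatorname{conv}\{v(p_0),\dots,v(p_n)\}
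\]
meets $\cT$. By Carath\'eodory's theorem, some choice of the $p_i$ succeeds exactly when $\tilde\cR_t$ meets $\cT$.

If $\cS=\{0\}$, take $t=t^*$. The polytope $\tilde Z$ has vertices of polynomial size, and we have an optimization oracle for it. For such polytopes, optimization and separation are polynomial-time equivalent~\cite[Theorem~6.4.9]{GLS}. We obtain a separation oracle for $\cT\cap(1-4\eta)\tilde Z$. By the same equivalence, we can find a point of this set or show that it is empty.
\end{proof}

In the plane the counting oracle is unnecessary, because extremal inputs can be compressed. A \emph{straight-line program} builds a word by a list of rules, each of which is a letter or the concatenation of two earlier rules. We use the following fact. If a word of length $t$ has at most $Di$ distinct factors (blocks of consecutive letters) of length $i$ for every $i\ge1$, then it has a straight-line program with $O(D\log^2(2t))$ rules. Indeed, its Lempel--Ziv parsing has $O(D\log(2t))$ phrases~\cite{RRRS}, and a parsing with $a$ phrases yields a program with $O(a\log(2t))$ rules~\cite{Rytter}.

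\begin{proposition}\label{prop:plane}
For $n\le2$, falsification lies in $\NP$.
\end{proposition}
\begin{proof}
Every vertex of $Z_t$ has the form $\sum_{k<t}A^kB\sigma_k$, where $\sigma_k=\sgn(B^T(A^T)^kp)$ for some $p$. Regard $\sigma_0\cdots\sigma_{t-1}$ as a word over $\{-1,0,1\}^m$. Its factor of length $i$ at position $k$ records the signs of $mi\le2i$ fixed linear forms at the point $(A^T)^kp$. In dimension at most two, these forms have at most $8i+1$ sign patterns. The word therefore has a straight-line program with $O(\log^2(2t))$ rules.

For a word $X$ with letters $\sigma_k$, put $v(X)=\sum_kA^kB\sigma_k$. Then $v(XY)=v(X)+A^{|X|}v(Y)$. All these vectors and powers have norm at most $2^{\mathrm{poly}(L)}$, so each rule amplifies earlier errors by at most such a factor. Polynomially many bits thus suffice to compute, from a program of the stated size, a point $\tilde v(X)$ within $\eta\varrho$ of $v(X)$.

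Let $\tilde Z$ be the convex hull of these points, over all programs of that size whose word has length $t$. It is within Hausdorff distance $\eta\varrho$ of $Z_t$, and so satisfies~\eqref{eq:sand}. The machine guesses $t$ and $n+1$ programs, and solves a linear program as in Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Sampling the time axis}
At coarse resolution, $Z_t$ can be replaced by a small random selection of its generators. The sampling distribution does not depend on the system.

\begin{lemma}\label{lem:nik}
Let $f$ be a real sequence satisfying $f(k+n)=\sum_{i<n}a_if(k+i)$ for all $k\ge0$. For $0\le k<t$ and $d_k=\min(k+1,t-k)$,
\[
|f(k)|\le\frac{n}{d_k}\sum_{i<t}|f(i)| .
\]
\end{lemma}
\begin{proof}
Write $d=d_k$. Restrict the solutions of the recurrence to $\{0,\dots,d-1\}$ and give them the $\ell_1$ norm. This space has dimension at most $n$. Take an Auerbach basis $f_1,f_2,\dots$, that is, a basis of unit vectors whose coordinate functionals also have norm one. Every solution $g$ satisfies $|g(i)|\le\|g\|_1\sum_a|f_a(i)|$ for $i<d$. The last factor sums to at most $n$ over $i$, so it is at most $n/d$ at some $i_0<d$. Apply this at $i_0$ to the solution $g(i)=f(i+k-i_0)$. The indices involved run from $k-i_0\ge0$ to $k-i_0+d-1\le t-1$.
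\end{proof}

Let $b=\lfloor\log_2t\rfloor+1$. Define a distribution $\pi_t$ on $\{0,\dots,t-1\}$ as follows. Reduce a uniform $\lceil\log_2b\rceil$-bit integer modulo $b$ to obtain $a$. Choose one of the two ends of the interval by a fair coin, and choose uniformly among the $2^a$ points nearest to that end. The probabilities $\pi_t(k)$ are computable in polynomial time. Considering only $a=\lceil\log_2d_k\rceil$ shows that $\pi_t(k)\ge1/(8bd_k)$.

\begin{proposition}\label{prop:sample}
For $0<\delta<1$, draw $k_1,\dots,k_M$ independently from $\pi_t$, with a suitable $M=O(\eta^{-2}n^2b^2(nb+\log(1/\delta)))$. With probability at least $1-\delta$, all real pairs $(A,B)$ of order $n$ simultaneously satisfy
\[
(1-\eta/2)Z_t\subseteq\sum_{i=1}^M\frac{A^{k_i}B}{M\pi_t(k_i)}\,[-1,1]^m\subseteq(1+\eta/2)Z_t .
\]
\end{proposition}
\begin{proof}
Consider the sets $\{k<t:|f(k)|>\tau\pi_t(k)\}$, where $\tau\ge0$ and $f$ satisfies some recurrence of order $n$. The value $f(k)$ is a polynomial of degree at most $t$ in the $n$ coefficients and $n$ initial values. Membership of $k$ is thus decided by the signs of two polynomials of degree at most $t$ in $2n+1$ parameters. By Warren's bound on sign patterns, this family has VC dimension $O(nb)$; see~\cite{GJ}.

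For a family of VC dimension $D$, a sample of size $O(a^{-2}(D+\log(1/\delta)))$ estimates the measures of all its members to within $a$, with probability at least $1-\delta$~\cite{LLS}. Use this with $a=\eta/(16nb)$.

Normalize $f$ so that $\sum_{k<t}|f(k)|=1$. The function $|f|/\pi_t$ has mean $1$ under $\pi_t$, and it is at most $8nb$ by Lemma~\ref{lem:nik}. Integrating over $0\le\tau\le8nb$ shows that its sample mean is within $\eta/2$ of $1$. Finally, the support function of $Z_t$ at $p$ is a sum of $m$ expressions $\sum_{k<t}|f(k)|$, where $f(k)$ is an entry of $p^TA^kB$. Each such $f$ satisfies a recurrence of order $n$, by the Cayley--Hamilton theorem.
\end{proof}

\subsection{The complexity of resolution completeness}
\begin{theorem}\label{thm:main}
Consider systems satisfying Assumption~\ref{as}, with $j$ in unary and hardness under polynomial-time Turing reductions.
\begin{enumerate}
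\item[(a)] Falsification is $\NPPP$-complete, both for unrestricted order and for each fixed $n\ge3$. Hardness holds with one input and one initial state.
\item[(b)] For $n=2$ it is $\NP$-complete.
\item[(c)] For $\cS=\{0\}$ it is $\PPP$-complete, both for unrestricted order and for each fixed $n\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:upper} and~\ref{prop:plane}. The lower bounds are Propositions~\ref{prop:first} and~\ref{prop:main}. To raise the order above three, append scalar modes with distinct rational eigenvalues in $(0,1/2)$. Start them at zero, drive them by the same input, and let $\cT$ ignore them.
\end{proof}

By Toda's theorem~\cite{Toda}, $\PPP$ contains the polynomial hierarchy. Unless that hierarchy collapses, the third-order problem therefore lies outside it, and three is the least order for which (a) holds.

\begin{theorem}\label{thm:coarse}
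For systems of any order satisfying Assumption~\ref{as} and $\cS=\{0\}$, there is a randomized algorithm that returns a valid answer of a falsifier with probability at least $1-\delta$. Its running time is polynomial in $L$, $2^j$ and $\log(1/\delta)$. For general $\cS$, with $2^j$ bounded by a polynomial in $L$, falsification lies in $\mathsf{MA}$ and is $\NP$-hard.
\end{theorem}
\begin{proof}
For $n\le t\le t^*$, the number $b$ is polynomial in $L$ and $j$. Form the sampled set of Proposition~\ref{prop:sample}, and round its generators with total error at most $\eta\varrho/2$. With probability at least $1-\delta$, the result $\tilde Z$ satisfies~\eqref{eq:sand}. It has $mM$ generators, so one linear program finds a point of $\tilde\cR_t\cap\cT$ or shows that there is none.

For $\cS=\{0\}$, run this test at $t=t^*$. For general $\cS$, the time $t$ is the certificate and the test is its randomized verification. Hardness is Proposition~\ref{prop:first}(a).
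\end{proof}

\section{Conclusions}\label{sec:concl}
For stable, controllable linear systems without state constraints, the cost of resolution completeness has two sources. An initial state away from the origin forces a search over time, and fine resolution forces counting. From order three on the two combine, and the problem is $\NPPP$-complete. When both are absent, sampling the time axis solves it in randomized polynomial time at any order.

The hard instances decay extremely slowly. Slow decay is needed, since a polynomial bound on $\chi$ makes the horizon $t^*$ polynomial, and linear programming then suffices. The lower bounds apply to the hybrid systems of~\cite{BF}, which include ours, but we claim no upper bounds in the presence of guards or invariants. We do not know whether the third-order problem is $\NPPP$-hard under many-one reductions or for half-space unsafe sets, nor whether Theorem~\ref{thm:coarse} can be derandomized.

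\end{document}
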